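\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\g}{\gamma}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\title{Logarithmic level of confidence bands for densities,\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ be a smooth density on $\bR^d$. Mokkadem and Pelletier (2006) found
the exact exponential rate at which certain kernel confidence bands fail to
cover $f$, on compact sets and on the whole space. We give a short,
self-contained proof of all their theorems. The supremum of the normalized
error $Z$ is controlled by Markov's inequality, applied to the integral of
$\cosh Z-1$ over $\bR^d$. The proof uses no partition of the space, no grid,
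no empirical process inequality, and no previously established deviations
principle. It also shows that the covering number condition on the kernel and
the tail condition on $f$ can be dropped.
\end{abstract}

\section{Introduction}

Let $f$ be a bounded density on $\bR^d$, and let $X_1,X_2,\ldots$ be
independent observations drawn from $f$. A confidence band on a set $C$
attaches a random interval to each $x\in C$, and it fails when $f(x)$ falls
outside its interval for some $x$. The classical bands of Bickel and
Rosenblatt (1973), and those of Rosenblatt (1976) for $d\geq2$, fail with a
probability that tends to a prescribed $\alpha\in\,]0,1[$. Mokkadem and
Pelletier (2006) studied bands for which this probability tends to zero, and
measured their quality with the two following notions.

\begin{defi}
Let $A_n$ be the event that the $n$th band fails, and let $s_n\to\infty$. The
bands have logarithmic asymptotic level $\g>0$ with speed $s_n$ when
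$s_n^{-1}\log\bP(A_n)\to-\g$.
\end{defi}

\begin{defi}
The bands are asymptotic almost sure confidence regions when, with probability
one, only finitely many of the events $A_n$ occur.
\end{defi}

Their main result gives the logarithmic asymptotic level of bands centered at
a kernel estimator, with width proportional to an estimated standard
deviation. When this estimate is truncated from below, $f$ may vanish on $C$,
and $C$ may be the whole space.

Their proof cuts $\bR^d$ into three regions. Inside a large ball, the points
where $f$ is above the truncation level and those where it is below are
treated separately, each time with a grid. Outside the ball they apply
Talagrand's inequality, in the form given by Gin\'e and Guillou (2002). They
also use four large and moderate deviations results of Mokkadem, Pelletier and
Worms (2005); see Gao (2003) for earlier results of this type.

We know of no other proof. Among related works, Gin\'e, Koltchinskii and Zinn
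(2004) study the weighted uniform error by means of Talagrand's inequality.
Portier (2026) obtains, by an elementary symmetrization, nonasymptotic bands on
the real line for the smoothed density, whose width adapts to the local density
level. His inequality rests on a Vapnik-Chervonenkis property, and its
constants do not give the exact level.\\

Our aim is to derive the results of Mokkadem and Pelletier from one estimate of
a Laplace transform. Let $Z(x)$ be the centered and normalized error at $x$.
Then $\bE[\cosh Z(x)-1]$ carries the variance of $Z(x)$ as a factor, and this
variance is integrable in $x$ because $f$ is. This bounds the expectation of
$$J=\int_{\bR^d}[\cosh Z(x)-1]\,dx .$$
If $|Z|$ is large at one point, it is large on a small ball, and so $J$ is
large. Markov's inequality then gives a uniform bound with the exact constant.
The gains are the following.
\begin{itemize}
\item All points of $\bR^d$ are treated together, whatever their norm and
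whatever the value of $f$.
\item The same bound controls both the center and the width of the band, so
one argument covers the four theorems and two corollaries of Mokkadem and
Pelletier.
\item Their covering number and tail conditions are not needed, and the
truncation level may be smaller.
\end{itemize}

The ingredients are known. Bounding a supremum through the integral of an
exponential goes back to Salem and Zygmund (1954). Replacing the exponential by
a function that vanishes to second order at zero is how Hsu, Kakade and Zhang
(2012) and Minsker (2017) remove the dimension from matrix Bernstein
inequalities; here it removes the volume of the space. Pointwise bounds with an
integrable factor also appear in the study of the $L^p$ risk by Goldenshluger
and Lepski (2014). Our lower bound is Cram\'er's tilting argument, as in the
proof of the G\"artner-Ellis theorem (see Dembo and Zeitouni (1998)), and we
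use an inequality of Glaeser (1963). Both are proved below. From Mokkadem and
Pelletier we keep two reductions: the random width is replaced by a
deterministic one outside a negligible event, and the lower bound is obtained
at a single point.\\

Section 2 recalls the bands and Section 3 states the results. Section 4 checks
that they contain those of Mokkadem and Pelletier. In Section 5 they are
deduced from two lemmas, which are proved in the Appendix.

\section{Construction of the confidence bands}

The constructions of this section are those of Mokkadem and Pelletier (2006).
We fix a nonempty set $C\subset\bR^d$, a number $\de>0$, a kernel $K$, and
positive sequences $h_n\to0$, $h_n^*\to0$ and $v_n\to\infty$. We write
$\ka=\int K^2$ and $u\vee v=\max\{u,v\}$.

\subsection{Bands on sets where $f$ stays away from zero}

The center and the width of the band are computed from the two estimators
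$$f_n^*(x)=\frac1{nh_n^{*d}}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n^*}\Big),\qquad
f_n(x)=\frac1{nh_n^{d}}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).$$
The interval attached to $x$ has center $f_n^*(x)$ and half-length
$\de\sqrt{\ka V_n(x)}/v_n$, so the band fails on the event
\begin{equation}\label{An}
A_n=\Big\{\exists x\in C,\ \ |f_n^*(x)-f(x)|>\frac{\de}{v_n}\sqrt{\ka V_n(x)}\Big\}.
\end{equation}
When $\inf_Cf>0$, one takes $V_n=f_n$.

\subsection{Truncated bands}

In general, one chooses a positive sequence $(\e_n)$ and takes for $V_n$ one of
the functions
$$\tilde T_n(x)=f_n(x)\vee\e_n,\qquad
T_n(x)=f_n(x)\vee\big(\e_n\sup_Cf_n\big).$$

\section{Assumptions and Main Results}

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $K$ is a bounded probability density on $\bR^d$, with
$\int\|z\|^2K(z)\,dz<\infty$ and $\int zK(z)\,dz=0$.
\item[(A2)] There are $L>0$ and $\beta\in\,]0,1]$ such that
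$|K(x)-K(y)|\leq L\|x-y\|^\beta$ for all $x,y$.
\item[(A3)] $f$ is twice differentiable on $\bR^d$, with bounded gradient and
bounded Hessian.
\end{itemize}
The conditions on the sequences are expressed through
$$s_n=\frac{nh_n^{*d}}{v_n^2},\qquad
\rho_n=\max\Big\{\frac1{v_n^2},\ v_n^2h_n^{*4},\ h_n^2,\
\frac{h_n^{*d}}{v_n^2h_n^d}\Big\},$$
and we shall refer to the condition
\begin{equation}\label{speed}
\frac{s_n}{\log(1/h_n^*)}\to\infty .
\end{equation}
Under (A2) and (A3) all the functions in (\ref{An}) are continuous. The set $C$
can then be replaced by a countable dense subset, so $A_n$ is measurable.

\subsection{Confidence regions without truncation}

\begin{theo}\label{point}
Assume (A1). Let $C=\{x\}$, where $f(x)>0$ and $f$ is twice differentiable at
$x$, and let $V_n=f_n$. If $s_n\to\infty$ and $\rho_n\to0$, then
\begin{equation}\label{level}
\lim_{n\to\infty}\frac1{s_n}\log\bP(A_n)=-\frac{\de^2}2 .
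\end{equation}
If (\ref{speed}) holds as well, then almost surely only finitely many $A_n$
occur.
\end{theo}

\begin{theo}\label{band}
Assume (A1)--(A3) and (\ref{speed}). Let $\inf_Cf>0$, $V_n=f_n$, and
$\rho_n\to0$. Then (\ref{level}) holds, and almost surely only finitely many
$A_n$ occur.
\end{theo}

\subsection{Confidence regions with truncation}

\begin{theo}\label{trunc}
Assume (A1)--(A3) and (\ref{speed}). Let $C$ be any subset of $\bR^d$ with
$\sup_Cf>0$, and let $\rho_n/\e_n\to0$. Suppose either that $V_n=\tilde T_n$
and $\e_n\to0$, or that $V_n=T_n$ and $\e_n\leq1$. Then (\ref{level}) holds,
and almost surely only finitely many $A_n$ occur.
\end{theo}

\section{Particular cases}

We follow the numbering of the arXiv version of Mokkadem and Pelletier (2006).
Since $v_n\to\infty$ and $h_n\to0$, the condition $\rho_n\to0$ says exactly
that $v_nh_n^{*2}\to0$ and $v_n^2h_n^d/h_n^{*d}\to\infty$. Thus Theorem
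\ref{point} is their Theorem 1, and Theorem \ref{band} with $C$ compact gives
their Theorem 2.

For truncated bands they assume (\ref{speed}), $\e_n\to0$, $h_n^*/\e_n\to0$,
and
\begin{equation}\label{MP}
v_n\e_n^{3/2}\to\infty,\qquad\frac{v_nh_n^{*2}}{\sqrt{\e_n}}\to0,\qquad
\frac{h_n^2}{\e_n}\to0,\qquad\frac{v_n^2h_n^d\e_n^2}{h_n^{*d}}\to\infty .
\end{equation}
These four conditions imply, in the same order, that the four terms defining
$\rho_n$ are $o(\e_n)$. Theorem \ref{trunc} therefore gives their Theorem 3 and
Corollary 1 when $C$ is compact, and their Theorem 4 and Corollary 2 when
$C=\bR^d$. It also covers their remark on $T_n$ with constant $\e_n$.

All their uniform results assume a covering number condition on $K$, and those
on $\bR^d$ assume that $\|x\|^qf(x)$ is bounded for some $q>0$. Neither
assumption is made here. The range of $\e_n$ is also wider. For instance, if
$h_n=h_n^*=1/v_n=n^{-1/(d+4)}$, we need $\e_n/h_n^2\to\infty$, whereas
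(\ref{MP}) requires $\e_n/h_n^{2/3}\to\infty$.

\section{Proofs}

Section \ref{as} derives the almost sure statements from (\ref{level}), and
Section \ref{main} proves (\ref{level}) for the three theorems together.

\subsection{Proof of the almost sure statements}\label{as}

For large $n$ we have $v_nh_n^{*2}\leq1$, hence $s_n\geq nh_n^{*(d+4)}$. Under
(\ref{speed}) this gives
\begin{equation}\label{logn}
\log n\leq\log s_n+(d+4)\log(1/h_n^*)=o(s_n).
\end{equation}
So (\ref{level}) implies $\bP(A_n)\leq n^{-2}$ for large $n$, and the
Borel-Cantelli lemma applies.

\subsection{Proof of Theorems \ref{point}, \ref{band} and \ref{trunc}}
\label{main}

We need two lemmas on the kernel estimator $\hat f_n$ built with $K$ and a
generic bandwidth $b_n$. Given a bounded positive sequence $(\tau_n)$, call a
pair of positive sequences $(b_n,t_n)$ \emph{admissible} if
\begin{equation}\label{adm}
\frac{t_n}{\sqrt{\tau_n}}\to0,\qquad\frac{b_n^2}{t_n\sqrt{\tau_n}}\to0,\qquad
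a_n:=nb_n^dt_n^2\to\infty .
\end{equation}

\begin{lemma}\label{Lpoint}
Assume (A1), and let $(b_n,t_n)$ be admissible. If $f(x)>0$ and $f$ is twice
differentiable at $x$, then
$$\lim_{n\to\infty}\frac1{a_n}\log
\bP\Big[\,|\hat f_n(x)-f(x)|>t_n\sqrt{\ka f(x)}\,\Big]=-\frac12 .$$
\end{lemma}

\begin{lemma}\label{Lunif}
Assume (A1)--(A3), and let $(b_n,t_n)$ be admissible. If $\log n=o(a_n)$, then
$$\limsup_{n\to\infty}\frac1{a_n}\log
\bP\Big[\,\exists x\in\bR^d,\ \
|\hat f_n(x)-f(x)|>t_n\sqrt{\ka\,(f(x)\vee\tau_n)}\,\Big]\leq-\frac12 .$$
\end{lemma}

To prove (\ref{level}), set $M=\sup_Cf$ and
$$\tau_n=\begin{cases}\inf_Cf&\mbox{if }V_n=f_n,\\
\e_n&\mbox{if }V_n=\tilde T_n,\\
\e_nM&\mbox{if }V_n=T_n,\end{cases}
\qquad g_n=f\vee\tau_n,\qquad\eta_n=\Big(\frac{\rho_n}{\tau_n}\Big)^{1/4}.$$
In every case $\eta_n\to0$. We take $n$ so large that $\eta_n<1$ and
$\tau_n\leq M$; then $g_n\leq M$ on $C$. For Theorem \ref{point}, where
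$C=\{x\}$ and $g_n(x)=f(x)$, Lemma \ref{Lpoint} replaces Lemma \ref{Lunif} in
both of its uses below. For the other two theorems, the hypothesis
$\log n=o(a_n)$ follows each time from (\ref{logn}).

\paragraph{Replacing $V_n$ by $g_n$}
Let $G_n$ be the event that $|f_n-f|\leq\eta_ng_n$ on $C$. The pair $b_n=h_n$,
$t_n=\eta_n\sqrt{\tau_n/\ka}$ is admissible, since the definition of $\rho_n$
gives
$$\frac{t_n}{\sqrt{\tau_n}}=\frac{\eta_n}{\sqrt\ka},\qquad
\frac{b_n^2}{t_n\sqrt{\tau_n}}\leq\sqrt\ka\,\eta_n^3,\qquad
\frac{a_n}{s_n}\geq\frac1{\ka\eta_n^2}\to\infty .$$
As $t_n\sqrt{\ka g_n}\leq\eta_ng_n$, Lemma \ref{Lunif} yields
\begin{equation}\label{negl}
s_n^{-1}\log\bP(G_n^c)\to-\infty .
\end{equation}

If $G_n$ occurs, then $|V_n-g_n|\leq\eta_ng_n$ on $C$. For $V_n=f_n$ this holds
because $g_n=f$ on $C$. For $\tilde T_n$ and $T_n$ it follows from the
inequality $|u\vee v-u'\vee v'|\leq|u-u'|\vee|v-v'|$, together with
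$|\sup_Cf_n-M|\leq\eta_nM$ in the case of $T_n$. Setting
$$t_n^\pm=\frac{\de\sqrt{1\pm\eta_n}}{v_n},\qquad
A_n^\pm=\Big\{\exists x\in C,\ \ |f_n^*(x)-f(x)|>t_n^\pm\sqrt{\ka g_n(x)}\Big\},$$
we thus have
\begin{equation}\label{sandwich}
\bP(A_n^+)-\bP(G_n^c)\leq\bP(A_n)\leq\bP(A_n^-)+\bP(G_n^c).
\end{equation}
Both $1/(v_n\sqrt{\tau_n})$ and $v_nh_n^{*2}/\sqrt{\tau_n}$ are at most
$\eta_n^2$. The pairs $(h_n^*,t_n^\pm)$ are therefore admissible, with
$a_n\sim\de^2s_n$.

\paragraph{Upper bound}
Lemma \ref{Lunif}, applied to $(h_n^*,t_n^-)$, gives
$$\limsup_{n\to\infty}s_n^{-1}\log\bP(A_n^-)\leq-\de^2/2 .$$

\paragraph{Lower bound}
Fix $x\in C$ with $f(x)>0$. The event $A_n^+$ occurs as soon as
$|f_n^*(x)-f(x)|>t_n^+\sqrt{\ka M}$. Lemma \ref{Lpoint}, applied to the
admissible pair $(h_n^*,t_n^+\sqrt{M/f(x)})$, gives
$$\liminf_{n\to\infty}s_n^{-1}\log\bP(A_n^+)\geq-\frac{\de^2M}{2f(x)} .$$
Since $f(x)$ can be taken arbitrarily close to $M$, this lower limit is at
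least $-\de^2/2$. With (\ref{negl}) and (\ref{sandwich}), the two bounds prove
(\ref{level}). \hfill$\Box$

\section{Appendix}

We drop the index $n$ and write $g=f\vee\tau$. All the $o(\cdot)$ terms are
deterministic, and $c$ denotes a constant, independent of $n$, whose value may
change. Since $\tau$ is bounded, (\ref{adm}) implies $t\to0$, $b^2/\tau\to0$
and $b\to0$.

\subsection{The Laplace transform of the error}

Set
$$S(x)=\sum_{j=1}^n\Big[K\Big(\frac{x-X_j}b\Big)-\bE K\Big(\frac{x-X_j}b\Big)\Big],
\qquad Z(x)=\frac{t\,S(x)}{\sqrt{\ka g(x)}}.$$

\paragraph{Bias}
We have $|f(x+y)-f(x)-\nabla f(x)\cdot y|\leq c\|y\|^2$ for all $y\in\bR^d$. In
Lemma \ref{Lunif} this holds uniformly in $x$, by (A3). In Lemma \ref{Lpoint}
it holds at the given $x$, by Taylor's formula for small $y$ and by the
boundedness of $f$ for the other $y$. Since
$\bE\hat f(x)=\int K(z)f(x-bz)\,dz$, (A1) gives
$|\bE\hat f(x)-f(x)|\leq cb^2=o(t\sqrt\tau)$. Hence
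\begin{equation}\label{bias}
\frac{\hat f(x)-f(x)}{t\sqrt{\ka g(x)}}=\frac{Z(x)}a+o(1),
\end{equation}
at the given $x$ in Lemma \ref{Lpoint}, and uniformly on $\bR^d$ in Lemma
\ref{Lunif}.

\paragraph{Variance}
The function $p(x)=\ka^{-1}\int K^2(z)f(x-bz)\,dz$ is a probability density,
and the variance of $Z(x)$ is
\begin{equation}\label{var}
\sigma^2(x)=\frac a{g(x)}\Big[p(x)-\frac{b^d}\ka\big(\bE\hat f(x)\big)^2\Big]
\leq\frac{a\,p(x)}{g(x)} .
\end{equation}

\paragraph{Laplace transform}
Let $U$ be a centered random variable with $|U|\leq u\leq1$. Expanding the
exponential gives $\bE e^U=1+(1+O(u))\,\bE U^2/2$. As $\bE U^2\leq u^2$, it
follows that $\log\bE e^U=(1+O(u))\,\bE U^2/2$, with an absolute implied
constant. Now $Z(x)$ is a sum of independent centered variables, each bounded
by $\|K\|_\infty t/\sqrt{\ka\tau}$, which tends to zero. So, for each fixed
$\theta\in\bR$,
\begin{equation}\label{laplace}
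\log\bE e^{\theta Z(x)}=(1+o(1))\,\frac{\theta^2\sigma^2(x)}2
\qquad\mbox{uniformly in }x\in\bR^d .
\end{equation}

\subsection{Proof of Lemma \ref{Lpoint}}

Conditions (\ref{adm}) remain true when the bounded sequence $\tau$ is replaced
by a positive constant. We may thus take $\tau=f(x)$, so that $g(x)=f(x)$.
Write $Z=Z(x)$. We have $\bE\hat f(x)\leq\|f\|_\infty$, and $p(x)\to f(x)$ by
dominated convergence. So $\sigma^2(x)\sim a$ by (\ref{var}), and
(\ref{laplace}) becomes
$$\bE e^{\theta Z}=e^{\theta^2a/2+o(a)}.$$
Let $P$ be the probability in the lemma. By (\ref{bias}) and Markov's
inequality,
$$P\leq e^{-a+o(a)}\,\bE\big[e^Z+e^{-Z}\big]=e^{-a/2+o(a)}.$$

For the lower bound, fix $\g>0$. Let $\theta=1+2\g$ and
$F=\{|Z-\theta a|\leq\g a\}$. On $F$ we have $Z\geq(1+\g)a$, so (\ref{bias})
gives $P\geq\bP(F)$ for large $n$. According as $Z$ lies in, above or below the
interval defining $F$, one of the three terms on the right of
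$$e^{\theta Z}\leq e^{\theta(\theta+\g)a}\,\mathbf{1}_F
+e^{\theta Z+\g(Z-\theta a)-\g^2a}+e^{\theta Z-\g(Z-\theta a)-\g^2a}$$
is already at least $e^{\theta Z}$. Each of the last two terms has expectation
$e^{(\theta^2-\g^2)a/2+o(a)}$, which is negligible compared with
$\bE e^{\theta Z}$. Therefore
$$\bP(F)\geq e^{-(\theta^2/2+\theta\g)a+o(a)},$$
and the lemma follows on letting $\g\to0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{Lunif}}

Let $J=\int_{\bR^d}[\cosh Z(x)-1]\,dx$. For large $n$ we have $b\leq1$,
$t\leq1$, $t^2\leq\tau$ and $a=nb^dt^2\geq1$. Consequently
\begin{equation}\label{poly}
1/b\leq n\qquad\mbox{and}\qquad1/\tau\leq a/\tau\leq n .
\end{equation}
By hypothesis, every fixed power of $n$ is $e^{o(a)}$.

\paragraph{The expectation of $J$}
Let $H>0$ bound the operator norm of $D^2f$. By Taylor's formula,
$$0\leq f\Big(x-\frac{\nabla f(x)}H\Big)\leq f(x)-\frac{\|\nabla f(x)\|^2}{2H},$$
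which is Glaeser's inequality $\|\nabla f\|\leq\sqrt{2Hf}$. Hence
$$f(x-bz)\leq f(x)+b\|z\|\sqrt{2Hf(x)}+Hb^2\|z\|^2/2 .$$
Integrating against $K^2(z)/\ka$ and using $b^2/\tau\to0$, we get, uniformly
in $x$,
$$p(x)\leq f(x)+c\big(b\sqrt{f(x)}+b^2\big)\leq(1+o(1))\,g(x).$$
So (\ref{var}) and (\ref{poly}) provide two bounds on the variance:
$$\sigma^2(x)\leq(1+o(1))\,a\qquad\mbox{and}\qquad\sigma^2(x)\leq n\,p(x).$$
We now use (\ref{laplace}) with $\theta=\pm1$, and the inequality
$e^w-1\leq we^w$. For large $n$ and all $x$,
$$\bE[\cosh Z(x)-1]\leq\sigma^2(x)\,e^{(1+o(1))\sigma^2(x)/2}
\leq n\,p(x)\,e^{a/2+o(a)}.$$
Since $\int p=1$, Fubini's theorem gives
\begin{equation}\label{EJ}
\bE J\leq e^{a/2+o(a)}.
\end{equation}

\paragraph{A deviation at one point makes $J$ large}
By (A2) and (\ref{poly}), the function $S$ is bounded by $n\|K\|_\infty$ and is
$\beta$-H\"older with constant $2Lnb^{-\beta}\leq2Ln^2$. The function
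$t/\sqrt g$ is bounded by $1$ and is Lipschitz with constant
$t\tau^{-3/2}\|\nabla f\|_\infty\leq cn$. So, whatever the sample,
$$|Z(x)-Z(y)|\leq cn^2\|x-y\|^\beta\qquad\mbox{when }\|x-y\|\leq1 .$$
Suppose that the event of the lemma occurs. By (\ref{bias}),
$|Z(x)|\geq a-o(a)$ at some point $x$. For large $n$ we then have
$|Z|\geq|Z(x)|-1$ on the ball with center $x$ and radius $n^{-3/\beta}$, whose
volume is $e^{-o(a)}$. The integrand of $J$ is nonnegative, so
$J\geq e^{a-o(a)}$.

By Markov's inequality and (\ref{EJ}), this happens with probability at most
$e^{-a/2+o(a)}$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BR} Bickel, P. J. and Rosenblatt, M. (1973). On some global measures
of the deviations of density function estimates. \emph{Ann. Statist.}
\textbf{1}, 1071--1095.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations
Techniques and Applications}, 2nd ed. Springer.

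\bibitem{Gao} Gao, F. (2003). Moderate deviations and large deviations for
kernel density estimators. \emph{J. Theoret. Probab.} \textbf{16}, 401--418.

\bibitem{GG} Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform
consistency for multivariate kernel density estimators. \emph{Ann. Inst.
H. Poincar\'e Probab. Statist.} \textbf{38}, 907--921.

\bibitem{GKZ} Gin\'e, E., Koltchinskii, V. and Zinn, J. (2004). Weighted
uniform consistency of kernel density estimators. \emph{Ann. Probab.}
\textbf{32}, 2570--2605.

\bibitem{Gl} Glaeser, G. (1963). Racine carr\'ee d'une fonction
diff\'erentiable. \emph{Ann. Inst. Fourier} \textbf{13}, 203--210.

\bibitem{GL} Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax
density estimation on $\bR^d$. \emph{Probab. Theory Related Fields}
\textbf{159}, 479--543. arXiv:1210.1715.

\bibitem{HKZ} Hsu, D., Kakade, S. M. and Zhang, T. (2012). Tail inequalities
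for sums of random matrices that depend on the intrinsic dimension.
\emph{Electron. Commun. Probab.} \textbf{17}, no.~14, 1--13.

\bibitem{Mi} Minsker, S. (2017). On some extensions of Bernstein's inequality
for self-adjoint operators. \emph{Statist. Probab. Lett.} \textbf{127},
111--119. arXiv:1112.5448.

\bibitem{MoP} Mokkadem, A. and Pelletier, M. (2006). Confidence bands for
densities, logarithmic point of view. \emph{ALEA} \textbf{2}, 231--266.
arXiv:math/0606526.

\bibitem{MPW} Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and
moderate deviations principles for kernel estimation of a multivariate density
and its partial derivatives. \emph{Aust. N. Z. J. Stat.} \textbf{47}, 489--502.

\bibitem{Po} Portier, F. (2026). A uniform relative deviation inequality for
VC-subgraph classes. arXiv:2607.11719.

\bibitem{Ro} Rosenblatt, M. (1976). On the maximal deviation of
$k$-dimensional density estimates. \emph{Ann. Probab.} \textbf{4}, 1009--1015.

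\bibitem{SZ} Salem, R. and Zygmund, A. (1954). Some properties of trigonometric
series whose terms have random signs. \emph{Acta Math.} \textbf{91}, 245--301.

\end{thebibliography}

\end{document}
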